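\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One-Shot Coherence Distillation: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Liu, Yuan, Chitambar and Winter [\emph{IEEE Trans. Inf. Theory} 65, 6441 (2019)] proved that the coherence distillable from one copy of a finite-dimensional state by incoherent operations (IO) is bounded on both sides by the smooth min-relative entropy of coherence, where smoothing is over subnormalized states. Their argument rests on privacy amplification, the duality of smooth entropies, and hypothesis testing. We prove both bounds directly from textbook matrix analysis. The protocol comes from a random partition of the basis and a singular value decomposition, and its error is controlled by the scalar H\"older inequality. The converse is one application of the Cauchy--Schwarz inequality. As in the original theorem, the protocol is also dephasing-covariant and the converse covers all maximal incoherent operations (MIO). Both smoothing parameters improve on the original ones, with the same additive term. The same calculation yields the known many-copy rate and its strong converse.
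\end{abstract}

\section{Introduction}

The resource theory of coherence \cite{Aberg,BCP} treats superposition in a fixed basis as a commodity that the allowed operations cannot create. One of its basic tasks is distillation, in which a given state $\rho$ is to be turned into a uniform superposition of as many basis vectors as possible. For many copies, Winter and Yang \cite{WY} found the optimal rate under incoherent operations (IO) to be the relative entropy of coherence. For a single copy, Regula \emph{et al.} \cite{RFWA} solved the problem under maximal (MIO) and dephasing-covariant (DIO) incoherent operations by a semidefinite programme.

The single-copy problem under IO was settled by Zhao \emph{et al.} Their main theorem \cite[Thm.~4, Cor.~6 and Thm.~7]{ZLYCW} says that for every finite-dimensional state $\rho$, every $0<\eps<1$ and every $0<\eta<\eps/2$,
\begin{equation}\label{eq:original}
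 C_{\min}^{\eps/2-\eta}(\rho)-2\log\frac1\eta
 \;\le\; C_{d,\mathrm{IO}}^{\eps}(\rho)
 \;\le\; C_{\min}^{\sqrt{\eps(2-\eps)}}(\rho),
\end{equation}
and that the lower bound is achieved in $\mathrm{IO}\cap\mathrm{DIO}$. The quantities are defined in Section~\ref{sec:defs}.

Each half of that proof passes through a second problem. For the lower bound, $\rho$ is purified and measured, and Renner's privacy amplification theorem \cite{Renner} supplies a hash function. Uhlmann's theorem \cite{Uhlmann}, a Fourier measurement and a phase correction turn this function into a protocol. The yield is a smooth conditional min-entropy, which is converted to $C_{\min}$ by entropy duality \cite{KRS,TCR} and a symmetry argument. The upper bound goes from the programme of \cite{RFWA} to hypothesis testing, and returns by the minimax theorem and a dual formula for the fidelity, following \cite{DKFRR}.

The closest later work is that of Hayashi, Fang and Wang \cite{HFW}. They keep the reduction to privacy amplification but carry it out in purified distance, using a bound of Tomamichel and Hayashi \cite{TH}. This gives the better smoothing parameter $\sqrt\eps-\eta$, with additive term $-4\log\frac1\eta-3$. Newer proofs of privacy amplification \cite{Dupuis,RT} can take the place of Renner's theorem, but the reduction and the conversion of entropies are then still needed. Lin, Li and Fang \cite{LLF} give direct one-shot bounds for MIO and DIO, which do not supply an IO protocol.

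Here we prove
\begin{equation}\label{eq:new}
 C_{\min}^{\sqrt\eps-\eta}(\rho)-2\log\frac1\eta
 \;\le\; C_{d,\mathrm{IO}\cap\mathrm{DIO}}^{\eps}(\rho)
 \;\le\; C_{d,\mathrm{MIO}}^{\eps}(\rho)
 \;\le\; C_{\min}^{\sqrt\eps}(\rho)
\end{equation}
for every finite-dimensional $\rho$, $0<\eps<1$ and $0<\eta<\sqrt\eps$. This implies \eqref{eq:original}. The proof uses no conditional entropy, no entropic or convex duality, and no theorem of quantum information theory. Random hashing and the shape of the protocol are taken from \cite{WY,ZLYCW}. Our contribution is to estimate the error directly in terms of the matrix elements of the square root of the state, which makes the intermediate theory unnecessary.

Section~\ref{sec:defs} fixes the definitions, and Section~\ref{sec:main} contains the whole proof of \eqref{eq:new}. In Section~\ref{sec:limit} we derive the many-copy limit. Section~\ref{sec:randomness} matches the steps of the proof with their antecedents in randomness extraction, and Section~\ref{sec:discussion} closes the paper.

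\section{Coherence Distillation}\label{sec:defs}

\subsection{Classes of operations}

Let $A=\mathbb{C}^d$ have the fixed basis $\{\ket{x}\}_{x\in[d]}$, where $[d]=\{1,\dots,d\}$. We write $\cI$ for the set of diagonal states, and $\Delta$ for the map that deletes off-diagonal entries. A channel $\Lambda$ belongs to
\begin{itemize}
\item MIO \cite{Aberg}, if it sends diagonal states to diagonal states;
\item DIO \cite{CG,MS}, if $\Delta\circ\Lambda=\Lambda\circ\Delta$;
\item IO \cite{BCP}, if it has Kraus operators that each send every basis vector to a multiple of a basis vector;
\item DIIO \cite{ZLYCW}, if it is in both IO and DIO.
\end{itemize}
Both IO and DIO lie between DIIO and MIO.

\subsection{Distillable coherence and the min-relative entropy}

Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Hilbert--Schmidt norms. The fidelity of two positive semidefinite operators is
\[
 F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1=\Tr\sqrt{\sqrt\tau\,\sigma\sqrt\tau}.
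\]
The target state $\Psi_M$ is the projector onto $\ket{\Psi_M}=M^{-1/2}\sum_{k\in[M]}\ket{k}\in\mathbb{C}^M$. Logarithms are binary.

\begin{definition}
For a state $\rho$, a class $\cO$ and $0<\eps<1$, the one-shot distillable coherence is
\[
 C_{d,\cO}^\eps(\rho)=\max\bigl\{\log M:\ F(\Lambda(\rho),\Psi_M)^2\ge1-\eps\ \text{ for some }\Lambda\in\cO\bigr\}.
\]
\end{definition}

With $\Lambda^*$ the adjoint of $\Lambda$, the performance of a channel is described by a single operator:
\begin{equation}\label{eq:W}
 W=\Lambda^*(\Psi_M),\qquad 0\le W\le\1,\qquad F(\Lambda(\rho),\Psi_M)^2=\Tr\rho W .
\end{equation}

\begin{definition}
For a nonzero operator $\sigma\ge0$, a state $\rho$ and $0\le r<1$, the min-relative entropy of coherence and its smooth version are
\[
 C_{\min}(\sigma)=-\log\max_{\delta\in\cI}F(\sigma,\delta)^2,
 \qquad
 C_{\min}^r(\rho)=\max_{\sigma\in B_r(\rho)}C_{\min}(\sigma),
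\]
where $B_r(\rho)=\{\sigma\ge0:\ \Tr\sigma\le1,\ F(\rho,\sigma)^2\ge1-r^2\}$ is the ball in purified distance.
\end{definition}

The ball is compact and does not contain $0$, so the maximum is attained. It includes subnormalized states, as in \cite[Lemma~9]{ZLYCW}; see Remark~\ref{rem:ball}.

\section{One-Shot Distillation under IO}\label{sec:main}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
For every state $\rho$ on $A$, $0<\eps<1$ and $0<\eta<\sqrt\eps$,
\[
 C_{d,\mathrm{DIIO}}^\eps(\rho)\ge C_{\min}^{\sqrt\eps-\eta}(\rho)-2\log\frac1\eta .
\]
\end{theorem}

\begin{proof}
In the first two steps we show that for every operator $\sigma\ge0$ and every integer $M\ge1$, some channel in DIIO satisfies
\begin{equation}\label{eq:core}
 \Tr\sigma(\1-W)\le(M-1)\,q(\sigma),
 \qquad\text{where}\quad q(\sigma)=\sum_x\bra{x}\sqrt\sigma\ket{x}^2 .
\end{equation}

\emph{Step 1: the channel.}
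Take any function $g:[d]\to[M]$, and let $Q_k$ project onto the span of $\{\ket{x}:g(x)=k\}$. Apply the singular value decomposition to the map $\sigma:\operatorname{ran}Q_k\to A$. It gives an orthonormal basis $\{\ket{v_j}\}$ of $\operatorname{ran}Q_k$ and orthonormal vectors $\{\ket{u_j}\}$ in $A$, both indexed by $j\in g^{-1}(k)$, with
\[
 \sigma\ket{v_j}=s_j\ket{u_j},\qquad s_j\ge0 .
\]
Taken over all $k$, the $\ket{v_j}$ form an orthonormal basis of $A$, and the vectors $\ket{g(j)}\ket{u_j}$ are orthonormal. So we can define an isometry $V:A\to\mathbb{C}^M\otimes A$ and a channel by
\[
 V\ket{v_j}=\ket{g(j)}\ket{u_j},\qquad \Lambda(X)=\Tr_A VXV^\dagger .
\]
By linearity, $V\ket{x}=\ket{g(x)}\ket{\phi_x}$ for some unit vectors $\ket{\phi_x}$. Each Kraus operator $(\1\otimes\bra{z})V$, $z\in[d]$, thus sends $\ket{x}$ to a multiple of $\ket{g(x)}$, so $\Lambda$ is IO. Moreover,
\[
 \Lambda(\ketbra{x}{y})=\braket{\phi_y}{\phi_x}\,\ketbra{g(x)}{g(y)} .
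\]
This is diagonal for $x=y$. For $x\ne y$ it is a multiple of a matrix unit and has trace zero, so its diagonal vanishes. Hence $\Lambda$ is also DIO.

\emph{Step 2: the error.}
We have $W=T^\dagger T$, where $T=(\bra{\Psi_M}\otimes\1)V=M^{-1/2}\sum_j\ketbra{u_j}{v_j}$. Expanding $(\1-T)^\dagger(\1-T)\ge0$ gives $\1-W\le2\cdot\1-T-T^\dagger$, and so
\begin{equation}\label{eq:linear}
 \Tr\sigma(\1-W)\le2\Tr\sigma-\frac{2}{\sqrt M}\sum_js_j .
\end{equation}
Put $a_j=\bra{v_j}\sqrt\sigma\ket{v_j}$, and note that $s_j^2=\bra{v_j}\sigma^2\ket{v_j}$. H\"older's inequality gives $\mathbb{E}\lambda\le(\mathbb{E}\lambda^2)^{1/3}(\mathbb{E}\sqrt\lambda)^{2/3}$ for a random variable $\lambda\ge0$. Let $\lambda$ be the outcome of measuring the observable $\sigma$ on $\ket{v_j}$. Together with the arithmetic--geometric mean inequality, this yields
\begin{equation}\label{eq:holder}
 3\bra{v_j}\sigma\ket{v_j}
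 \le3\Bigl(\frac{s_j}{\sqrt M}\cdot\frac{s_j}{\sqrt M}\cdot Ma_j^2\Bigr)^{1/3}
 \le\frac{2s_j}{\sqrt M}+Ma_j^2 .
\end{equation}
Sum over $j$ and insert the result in \eqref{eq:linear}. Since the $a_j$ with $g(j)=k$ are diagonal entries of $Q_k\sqrt\sigma Q_k$ in an orthonormal basis, we get
\begin{equation}\label{eq:collision}
 \Tr\sigma(\1-W)+\Tr\sigma
 \le M\sum_ja_j^2
 \le M\sum_k\|Q_k\sqrt\sigma Q_k\|_2^2
 =M\sum_{x,y:\,g(x)=g(y)}|\bra{x}\sqrt\sigma\ket{y}|^2 .
\end{equation}
Now draw $g$ uniformly at random. For $x\ne y$ the event $g(x)=g(y)$ has probability $1/M$, so the right-hand side has mean
\[
 Mq(\sigma)+\sum_{x\ne y}|\bra{x}\sqrt\sigma\ket{y}|^2=(M-1)q(\sigma)+\Tr\sigma .
\]
Some $g$ does at least as well as the mean, which proves \eqref{eq:core}.

\emph{Step 3: the choice of $\sigma$ and $M$.}
Let $r=\sqrt\eps-\eta$, let $\sigma\in B_r(\rho)$ attain $C=C_{\min}^r(\rho)$, and take $M=\lceil\eta^22^C\rceil$. The diagonal state $\delta=(\Delta(\sqrt\sigma))^2/q(\sigma)$ satisfies
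\begin{equation}\label{eq:affinity}
 q(\sigma)=\bigl(\Tr\sqrt\sigma\sqrt\delta\bigr)^2\le F(\sigma,\delta)^2\le2^{-C}.
\end{equation}
For the channel in \eqref{eq:core}, the operator $E=\1-W$ therefore obeys $\Tr\sigma E\le\eta^2$.

To pass from $\sigma$ to $\rho$, write $f=F(\rho,\sigma)\le1$. By the polar decomposition there is a unitary $U$ with $\Tr\sqrt\rho\sqrt\sigma U=f$. Then
\[
 \|\sqrt\rho-f\sqrt\sigma U\|_2^2=1-2f^2+f^2\Tr\sigma\le1-f^2\le r^2 .
\]
As $0\le E\le\1$, the triangle inequality gives
\[
 \sqrt{\Tr\rho E}=\|\sqrt E\sqrt\rho\|_2\le f\|\sqrt E\sqrt\sigma\|_2+r\le\eta+r=\sqrt\eps .
\]
Thus $\Tr\rho W\ge1-\eps$, while $\log M\ge C-2\log\frac1\eta$.
\end{proof}

\subsection{The upper bound and comparison with MIO}

\begin{theorem}\label{thm:upper}
For every state $\rho$ on $A$ and $0<\eps<1$,
\[
 C_{d,\mathrm{MIO}}^\eps(\rho)\le C_{\min}^{\sqrt\eps}(\rho).
\]
\end{theorem}

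\begin{proof}
Let $\Lambda$ be MIO, let $W$ be as in \eqref{eq:W}, and suppose that $w=\Tr\rho W\ge1-\eps$. Set
\[
 \sigma=W\rho W/w .
\]
Then $\Tr\sigma\le1$ because $W^2\le W$, and $F(\sigma,\tau)=\|\sqrt\rho\,W\sqrt\tau\|_1/\sqrt w$ for every $\tau\ge0$. For $\tau=\rho$ this equals $\sqrt w$, so $\sigma\in B_{\sqrt\eps}(\rho)$. For $\tau=\delta\in\cI$, the Cauchy--Schwarz inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$ gives
\[
 F(\sigma,\delta)^2\le\frac1w\|\sqrt\rho\sqrt W\|_2^2\,\|\sqrt W\sqrt\delta\|_2^2
 =\Tr\delta W=\Tr\Lambda(\delta)\Psi_M=\frac1M ,
\]
since $\Lambda(\delta)$ is a diagonal state. Hence $C_{\min}(\sigma)\ge\log M$.
\end{proof}

\begin{corollary}[Zhao \emph{et al.} \cite{ZLYCW}]
The bounds \eqref{eq:original} hold for every state $\rho$ on $A$, $0<\eps<1$ and $0<\eta<\eps/2$. They also hold with DIIO, DIO or MIO in place of IO.
\end{corollary}

\begin{proof}
The two theorems and the inclusions between the classes give \eqref{eq:new}, with IO and DIO lying between its two middle terms. The function $r\mapsto C_{\min}^r(\rho)$ is nondecreasing, and $\eps/2<\sqrt\eps<\sqrt{\eps(2-\eps)}$.
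\end{proof}

\begin{remark}
Smoothing a state by conjugating it with a test is the idea of \cite[Prop.~4.2]{DKFRR} and \cite[Lemma~9]{ZLYCW}, where the operator is $\sqrt W\rho\sqrt W$. Replacing it by $W\rho W/w$ gives the radius $\sqrt\eps$. Taking $W$ straight from the channel makes one $\sigma$ work for all $\delta$, so no minimax theorem is needed. For the variant of $C_{\min}^r$ in which $\sigma$ may depend on $\delta$, the same radius also follows from the data-processing inequality of \cite{RubT,NW}.
\end{remark}

\begin{remark}\label{rem:ball}
The inequalities between the radii in the last proof are strict, so \eqref{eq:original} follows for open balls as well as closed ones. The lower bound remains true if the ball is restricted to normalized states. The upper bound, here and in \cite{ZLYCW}, needs subnormalized ones. Indeed, $C_{\min}(\sigma)\le\log d$ for every normalized $\sigma$, whereas embedding $\Psi_d$ in $\mathbb{C}^{d+1}$ achieves $M=d+1$ with $\eps=1/(d+1)$.
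\end{remark}

\section{Recovering the Many-Copy Limit}\label{sec:limit}

Let $S$ be the von Neumann entropy, and $C_r(\rho)=S(\Delta(\rho))-S(\rho)$ the relative entropy of coherence. The following strong converse form of the Winter--Yang theorem is obtained in \cite{ZLYCW} from the asymptotic equipartition property of smooth conditional entropies. With \eqref{eq:core} available, ordinary typical projectors suffice.

\begin{theorem}[\cite{WY,ZLYCW}]
For every state $\rho$ on $A$, $0<\eps<1$ and $\cO\in\{\mathrm{DIIO},\mathrm{IO},\mathrm{DIO},\mathrm{MIO}\}$,
\[
 \lim_{n\to\infty}\frac1nC_{d,\cO}^\eps(\rho^{\otimes n})=C_r(\rho).
\]
\end{theorem}

\begin{proof}
Write $\rho_n=\rho^{\otimes n}$, $S=S(\rho)$ and $H=S(\Delta(\rho))$, and fix $\gamma>0$. Let $\Pi$ be the spectral projector of $\rho_n$ for the interval $[2^{-n(S+\gamma)},2^{-n(S-\gamma)}]$. Define $Q$ in the same way from $\Delta(\rho)^{\otimes n}$ and $H$. Then $Q$ is diagonal, $\Tr\Pi\le2^{n(S+\gamma)}$ and $\Tr Q\le2^{n(H+\gamma)}$. By the law of large numbers, $\Tr\rho_n\Pi$ and $\Tr\rho_nQ$ tend to $1$.

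Put $\sigma=Q\Pi\rho_n\Pi Q$. Uniformly in $0\le E\le\1$,
\[
 \bigl|\sqrt{\Tr\rho_nE}-\sqrt{\Tr\sigma E}\bigr|
 \le\|(\1-Q\Pi)\sqrt{\rho_n}\|_2
 \le\|(\1-Q)\sqrt{\rho_n}\|_2+\|(\1-\Pi)\sqrt{\rho_n}\|_2\longrightarrow0 .
\]
It is therefore enough to evaluate protocols on $\sigma$.

For achievability, let $R$ be the support projector of $\sigma$, so that $\Tr R\le\Tr\Pi$. Since $\sigma\le Q\rho_nQ$, the diagonal entries of $\sigma$ are at most $2^{-n(H-\gamma)}$. Writing $\sqrt\sigma=\sqrt\sigma R$ and using Cauchy--Schwarz,
\[
 q(\sigma)\le\sum_x\bra{x}\sigma\ket{x}\bra{x}R\ket{x}\le2^{-n(H-S-2\gamma)} .
\]
For $M=\lceil2^{n(H-S-3\gamma)}\rceil$, the error in \eqref{eq:core} is thus at most $2^{-n\gamma}$.

For the converse, note that $\sigma\le2^{-n(S-\gamma)}Q$, and that $\Tr QW=(\Tr Q)/M$ for every MIO. Hence $\Tr\sigma W\le2^{-n\gamma}$ whenever $M\ge2^{n(H-S+3\gamma)}$. Letting $n\to\infty$ and then $\gamma\to0$ proves the claim.
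\end{proof}

\section{Relation to Randomness Extraction}\label{sec:randomness}

This section is not used in the proofs. It records where their ingredients have appeared before.

Let $\sigma$ be normalized. Measure $x$ on one half of the canonical purification of $\sigma$, and compute the key $k=g(x)$. Up to a transpose, the other half is left in the unnormalized state $\omega_k=\sqrt\sigma Q_k\sqrt\sigma$. Since $F(\omega_k,\sigma)=\|\sigma Q_k\|_1$,
\[
 \frac1{\sqrt M}\sum_js_j=F\Bigl(\sum_k\ketbra{k}{k}\otimes\omega_k,\ \frac{\1}{M}\otimes\sigma\Bigr).
\]
The sum in \eqref{eq:linear} is thus the fidelity with an ideal secret key. The maps $\ket{v_j}\mapsto\ket{u_j}$ play the role of the Uhlmann isometries in \cite{WY,ZLYCW,HFW}, written out block by block.

The average over $g$ in \eqref{eq:collision} is the collision count behind the leftover hash lemma \cite{BBCM,Renner}. Inequality \eqref{eq:holder} is a standard comparison of moments, of the kind that bounds the R\'enyi divergence of order $1/2$ by that of order $2$. Applying it to one singular vector at a time lets us use its scalar form.

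Finally, $-\log q(\sigma)$ is the collision entropy of $x$ conditioned on the purifying system. The quantity $1-q(\sigma)$ is known as the skew-information or affinity measure of coherence \cite{Yu,Kwon}, and the equality in \eqref{eq:affinity} is familiar in that setting. It is also an elementary instance of a duality relation of Tomamichel, Berta and Hayashi \cite{TBH}. The route of \cite{ZLYCW} bounds a collision entropy by a min-entropy, inside Renner's theorem, and then converts the min-entropy to $C_{\min}$ by duality (see also \cite{Coles}). The single line \eqref{eq:affinity} replaces both moves.

\section{Discussion}\label{sec:discussion}

The one-shot characterization of distillable coherence under IO follows from two explicit choices. From a smoothing operator $\sigma$ one builds a channel, using the singular vectors of random column blocks of $\sigma$. From a channel one builds the smoothing operator $W\rho W/\Tr\rho W$. The resulting bounds hold for all four classes DIIO, IO, DIO and MIO, and their smoothing parameters differ only by the free parameter $\eta$.

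We have not treated strictly incoherent operations, which are the subject of separate theorems in \cite{ZLYCW}. The lower bound cannot extend to that class, because of the bound coherence found there and shown to be generic in \cite{LRA}.

\end{document}
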